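# A Short Proof of the Trimming Guarantee for Multi-Objective Time-Dependent Optimization with Extendable Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabia, Talbi, van Woensel and de Kok approximate the Pareto front of a time-dependent problem by trimming a dynamic program. Their main theorem bounds the error when costs satisfy a FIFO condition and grow at most proportionally to time. We prove the same bounds by a single induction whose step takes two lines. It needs no auxiliary lemma, no powers of the grid ratio and no limit. Like the original proof, it requires that a retained schedule can be extended by the next item of the schedule it stands for. The original leaves this condition unstated, and a two-item example shows that the theorem is false without it. The condition holds automatically if only schedules with the same feasible continuations are compared.

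*Key words:* multi-objective optimization; time-dependent costs; dynamic programming; trimming; worst case guarantee

## 1. Introduction

A schedule is often judged by several costs, each depending on when its items are processed. A dynamic program for such a problem may have to store exponentially many non-dominated schedules. Dabia et al. (2011), referred to below as DTWK, therefore cut the objective space into boxes and keep one schedule per box in each iteration. Their Theorem 1 bounds the resulting error. The complication is that an error in time changes every cost incurred afterwards.

In this paper, the bound is proved by tracking the relative error directly, with time measured from 0 and not from the starting time. Appending an item preserves the error bound. Trimming raises it by at most $1/N$ of the total allowance, where $N$ is the number of items. There are at most $N$ iterations, so the theorem follows.

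The paper makes two contributions. The first is this proof. It gives the bounds of DTWK under their two cost assumptions, for any number of objectives, separate precisions, any starting time and any choice of the schedule kept in a box. The second is a correction. Both proofs need retained schedules to be extendable (Assumption 3 below). DTWK use this property without listing it as a hypothesis. Their statement, read literally without it, is false.

Section 2 discusses earlier proofs, and Sections 3 and 4 describe the problem and the dynamic program. Section 5 states the theorem. Section 6 examines extendability and is not needed for the main proof. Section 7 concludes, and the Appendix contains the proofs.

## 2. Literature Review

Approximation by thinning the states of a dynamic program goes back to Ibarra and Kim (1975) and Sahni (1976). Woeginger (2000) developed it into a general framework. Papadimitriou and Yannakakis (2000) used geometric grids to obtain small approximate Pareto sets. Tsaggouris and Zaroliagis (2009) and Herzel et al. (2021) keep one objective exact by prescribing which solutions are retained. The theorem considered here allows an arbitrary choice in each box.

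The usual analysis of trimming has two stages. An induction bounds the loss by a power of the grid ratio, and a separate estimate converts that power into $1+\epsilon$. This is the pattern in Woeginger (2000), in Cormen et al. (2009, Section 35.5) and in DTWK. A later article, Dabia et al. (2013), treats state-dependent costs. We have not seen its full text, so our comparison is with the 2011 proof.

Several ingredients below are borrowed. Following one schedule through the iterations is the classical trimming argument. That monotone subhomogeneous maps preserve multiplicative bounds is a basic observation of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum 2012). Time measured from 0 appears in an intermediate step of DTWK, their (21). Our last inequality is the inductive step behind the standard bound $(1+x/N)^N\le 1+2x$ for $0\le x\le 1/2$, a form of which Woeginger uses. Finally, comparing only schedules with compatible futures is standard (Held and Karp 1962, Doerr et al. 2011). Our contribution is to arrange these ingredients so that the two stages, and the separate treatments of time and cost, become one calculation.

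## 3. Definitions, Variables and Background

Let $H$ be a set of $N$ items and $t_0\ge0$ a starting time. Item $i$, started at time $t\ge 0$, incurs nonnegative costs $c_1^i(t),\dots,c_n^i(t)$, of which the first is its processing time. A *schedule* is a sequence of items, and $Ii$ denotes schedule $I$ followed by item $i$.

**Definition 1 (MOTDP).** A multi-objective time-dependent optimization problem asks to minimize $f=(f_1,\dots,f_n)$ over the feasible schedules of a given length, where

$$f_r(\emptyset)=0,\qquad f_r(Ii)=f_r(I)+c_r^i\big(t_0+f_1(I)\big). \tag{1}$$

Feasible schedules repeat no item and may be subject to further constraints. They are built one item at a time, so their prefixes are feasible too.

**Definition 2 (Dominance).** A schedule $I$ dominates $J$ if $f(I)\le f(J)$ in every coordinate and $f(I)\ne f(J)$.

## 4. A Dynamic Programming Formulation for the MOTDP

The first assumption of DTWK says that nothing is gained by starting an item later.

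**Assumption 1 (FIFO).** *For each item $i$, the functions $t+c_1^i(t)$ and $c_2^i(t),\dots,c_n^i(t)$ are nondecreasing in $t$.*

The dynamic program $DP$ starts from $X^0=\{\emptyset\}$. For $0\le k<N$, it forms all feasible schedules $Ii$ with $I\in X^k$ and keeps the non-dominated ones as $X^{k+1}$. This is recursion (6) of DTWK. If an iteration is allowed to append nothing, we treat that step as appending a dummy item with zero costs.

## 5. Approximation Based on Dynamic Programming, $DP^\epsilon$

### 5.1. Setting up $DP^\epsilon$

Fix precisions $\epsilon_1,\dots,\epsilon_n\in(0,1]$ and put $\Delta_r=1+\epsilon_r/(2N)$. Divide axis $r$ into $\{0\}$ and the intervals $[\Delta_r^m,\Delta_r^{m+1})$, $m\in\mathbb Z$. Products of these sets are *boxes*. Within a box, coordinate $r$ varies by a factor of at most $\Delta_r$. This is property (17) of DTWK, who list only the cuts above 1, and it is the only property of the boxes that the main proof uses.

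The program $DP^\epsilon$ starts from $\widetilde X^0=\{\emptyset\}$. Its *candidates* in iteration $k+1$ are the feasible schedules $Ji$ with $J\in\widetilde X^k$. It deletes the dominated candidates and then keeps one schedule, chosen arbitrarily, from each occupied box. The result is $\widetilde X^{k+1}$.

For each candidate $K$, take a non-dominated candidate that equals or dominates $K$, and let $\rho(K)$ be the schedule kept in its box. Then

$$f_r(\rho(K))\le\Delta_r f_r(K)\qquad(1\le r\le n). \tag{2}$$

If the nonzero values of $f_r$ lie in $[1,B_r]$, at most $\prod_r\big(2+4N\epsilon_r^{-1}\ln B_r\big)$ boxes are occupied, because $\ln\Delta_r\ge\epsilon_r/(4N)$.

### 5.2. Worst Case Performance of $DP^\epsilon$

The second assumption of DTWK limits the growth of costs.

**Assumption 2 (Growth).** *For all $i$, $r$, $t\ge0$ and $1\le\alpha\le2$, we have $c_r^i(\alpha t)\le\alpha\, c_r^i(t)$.*

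To approximate a schedule, we append its items in turn and pass to the retained schedule after each one. This defines its *proxy*:

$$P(\emptyset)=\emptyset,\qquad P(Ii)=\rho\big(P(I)\,i\big). \tag{3}$$

For (3) to make sense, the next item must be available.

**Assumption 3 (Extendability).** *Whenever $Ii\in X^{k+1}$, the schedule $P(I)\,i$ is a candidate.*

Thus every $I\in X^k$ has a proxy in $\widetilde X^k$. Assumption 3 asks for nothing beyond what the original proof uses. Just before their (20), DTWK assert that $DP^\epsilon$ generates this extension of the schedule supplied by their induction.

**Theorem 1.** *Under Assumptions 1–3, for every $k\le N$ and $I\in X^k$ there is a schedule $J\in\widetilde X^k$ with*

$$f_1(J)\le(1+\epsilon_1)f_1(I)+\epsilon_1t_0,\qquad f_r(J)\le\big(1+\max(\epsilon_1,\epsilon_r)\big)f_r(I)\quad(2\le r\le n). \tag{4}$$

These are the bounds (13) of DTWK. Their proof, displays (17)–(29), first establishes a lemma with two different estimates: an affine one for time, and one with factor $\max(\Delta_1^k,\Delta_r^k)$ for the other costs. It then uses the monotone convergence of $(1+\epsilon_r/(2N))^N$ to $e^{\epsilon_r/2}$ and a bound on the exponential.

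The proof in the Appendix has one invariant for all objectives, and that invariant is already the theorem. In each step, the same factor $\alpha$ bounds both the clock and the cost under consideration, so no mixed factors arise. The single fact $\alpha\le2$ both permits the use of Assumption 2 and bounds the loss from trimming.

## 6. Examples

### 6.1. Comparing $DP$ and $DP^\epsilon$ without Extendability

Two schedules in one box may have used different items. This can defeat the algorithm even when there are no side constraints.

Take $H=\{a,b\}$, $n=2$, $t_0=1$ and any $\epsilon_1=\epsilon_2\in(0,1]$, with both orders feasible. The grid intervals grow without bound, so some $M\ge3$ has $M$ and $M+1$ in the interior of the same interval. For precision $1/2$, one can take $M=12$. Set

$$c^a(t)=(Mt,\;M+1),\qquad c^b(t)=(M+1,\;Mt).$$

**Proposition 1.** *This instance satisfies Assumptions 1 and 2. Whichever schedule is kept by trimming, the conclusion of Theorem 1 fails for $k=2$.*

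### 6.2. Problems for Which Extendability Holds

Call two feasible schedules $I,J$ of equal length *equivalent* if, for every sequence $W$, the schedule $IW$ is feasible exactly when $JW$ is.

**Corollary 1.** *Suppose that in each iteration the candidates are split into groups of mutually equivalent schedules, and that $DP^\epsilon$ applies dominance and trimming within each group. Then, under Assumptions 1 and 2 alone, every feasible schedule $I$ of length $k$ has a $J\in\widetilde X^k$ satisfying (4).*

Three cases illustrate the corollary.

- If the $k$th item is chosen freely from a set $H_k$, and these sets are disjoint, one group suffices. The algorithm is then unchanged.
- If the items are arcs and the schedules are paths from a source in an acyclic network, one groups by the last node.
- If all orders of the items are allowed, one groups by the set of items used.

The size bound of Section 5.1 is multiplied by the number of groups, which is polynomial in the first two cases and exponential in the third.

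## 7. Conclusions

Under the FIFO, growth and extendability assumptions, the guarantee of DTWK follows from one induction in which the error bound rises by a fixed amount per iteration. Extendability cannot be omitted from the statement. It can be secured by comparing only equivalent schedules, at the price of storing more of them, and the guarantee then covers every feasible schedule.

## Appendix. Proofs

**Proof of Theorem 1.** Put $z_1=t_0+f_1$ and $z_r=f_r$ for $r\ge2$, so that (1) reads $z_r(Ii)=z_r(I)+c_r^i(z_1(I))$. Since $t_0\ge0$, inequality (2) also holds for $z$. With $\delta_r=\max(\epsilon_1,\epsilon_r)/N$, we show by induction on $k$ that

$$z_r(P(I))\le(1+k\delta_r)\,z_r(I)\qquad\text{for all } I\in X^k \text{ and } 1\le r\le n. \tag{5}$$

As $k\le N$, this gives (4) with $J=P(I)$.

For $k=0$, equality holds. Let $Ii\in X^{k+1}$ and $J=P(I)$. Fix $r$ and put $\alpha=1+k\delta_r\in[1,2]$. Since $\delta_1\le\delta_r$, the induction hypothesis gives both $z_r(J)\le\alpha z_r(I)$ and $z_1(J)\le\alpha z_1(I)$. Hence

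$$z_r(Ji)=z_r(J)+c_r^i\big(z_1(J)\big)\le\alpha z_r(I)+c_r^i\big(\alpha z_1(I)\big)\le\alpha\,z_r(Ii).$$

The first inequality is Assumption 1, applied to $t+c_1^i(t)$ if $r=1$ and to $c_r^i(t)$ otherwise. The second is Assumption 2. Now $P(Ii)=\rho(Ji)$, so (2) and $\alpha\le2$ give

$$z_r(P(Ii))\le(1+\delta_r/2)\,\alpha\,z_r(Ii)\le(\alpha+\delta_r)\,z_r(Ii).$$

This is (5) for $k+1$. ∎

**Proof of Proposition 1.** Each cost is a positive constant or a positive multiple of $t$, so Assumptions 1 and 2 hold. By (1),

$$f(a)=(M,\;M+1),\qquad f(ab)=(2M+1,\;M^2+2M+1),$$
$$f(b)=(M+1,\;M),\qquad f(ba)=(M^2+3M+1,\;2M+1).$$

Thus $X^1=\{a,b\}$ and $X^2=\{ab,ba\}$. The schedules $a$ and $b$ share a box, so $DP^\epsilon$ keeps only one of them.

If it keeps $a$, then $\widetilde X^2=\{ab\}$, and (4) for $I=ba$ would give $M^2+2M+1\le4M+2$. If it keeps $b$, then $\widetilde X^2=\{ba\}$, and (4) for $I=ab$ would give $M^2+3M+1\le4M+3$. Both inequalities fail for $M\ge3$. ∎

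**Proof of Corollary 1.** Define $\rho(K)$ within the group of $K$. Then (2) holds and $\rho(K)$ is equivalent to $K$.

We claim that every feasible $I$ has a proxy equivalent to $I$. This is clear for $I=\emptyset$. If it holds for $I$ and $Ii$ is feasible, then $P(I)\,i$ is feasible and equivalent to $Ii$. It is therefore a candidate, and $P(Ii)=\rho(P(I)\,i)$ is equivalent to $Ii$.

So Assumption 3 holds with $X^k$ replaced by the set of all feasible schedules of length $k$, and the proof of Theorem 1 applies word for word to these sets. ∎
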